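# AnchorFL: Optimal Accelerated Federated Learning under Arbitrary On-Demand Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast federated learning (FL) can converge when each of $I$ edge devices chooses its own computation and upload budget in every round. At best, the convergence theorem of AnycostFL certifies that the error halves every $O(\kappa/g)$ rounds, where $\kappa$ is the condition number and $g$ is the average learning gain. It gives no convergence unless the gradient ratio $\varepsilon$ is below $1/(1-g)$. We propose AnchorFL, in which the server couples one global model with one anchor point per device. With the same budgets and $g\ge1/I$, it needs $O(\min\{\sqrt{\kappa/g},\kappa\})$ rounds per halving, for every $\varepsilon$ and every budget schedule. A matching lower bound shows that this order is optimal. A finer form of the rate depends on the Euclidean norm of the accumulated budgets. For ill-conditioned problems with random masks, it is optimal for each schedule of small budgets. When one device uploads per round, we determine the minimax error exactly for every order of participation.

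## I. Introduction

Edge devices that train a model together seldom have equal or steady resources. AnycostFL, due to Li et al. [1], lets device $i$ shrink its model by a factor $\alpha_{t,i}$ and compress its update at a rate $\beta_{t,i}$ in round $t$. Its analysis takes $\lambda$-smooth, $\nu$-strongly convex local losses with $\|\nabla F_i\|^2\le\varepsilon\|\nabla F\|^2$. Put $\kappa=\lambda/\nu$, $g_t=\frac1I\sum_i\alpha_{t,i}^4\beta_{t,i}$ and $g=\min_tg_t$. The main result [1, Theorem 2] states that the optimality gap contracts in each round by

$$Z=1-\frac{1-\varepsilon(1-g)}{\kappa}.\tag{1}$$

This bound allows any schedule of budgets, but it has two weaknesses. First, $Z<1$ requires $\varepsilon<1/(1-g)$. With the cap $\beta\le1/15$ used in [1], this forces $\varepsilon<15/14$. Second, $\varepsilon\ge1$ always holds, so $Z\ge1-g/\kappa$ even for identical devices.

Accelerated methods improve the dependence on $\kappa$. However, their guarantees rely on estimating the gradient of one fixed objective, through steady budgets or random sampling. An on-demand schedule provides neither, since any device may fall silent at any time.

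We obtain acceleration without a fixed objective. The bound on the gradient ratio implies that all local losses share a minimizer. Each device can therefore have its own anchor, which stores the progress made on its own loss, while all devices move the same global model. An anchor keeps its value however long its device is absent. The resulting method, AnchorFL, satisfies

$$\mathbb E\|w_T-w^*\|^2\le2\exp\Big(-T\max\Big\{\frac1{10}\sqrt{\frac g\kappa},\ \frac1{33\kappa}\Big\}\Big)\|w_0-w^*\|^2\tag{2}$$

whenever $g\ge1/I$. The paper makes the following contributions.

- We prove an accelerated rate for every schedule, with no restriction on $\varepsilon$ and no knowledge of future budgets (Theorem 1).
- For large $\kappa$ and random masks, we prove a matching lower bound for each schedule whose budget vectors have norm at most one (Theorem 2).
- For one upload per round, we find the exact minimax error for every order of participation (Theorem 3).
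- We show that the exponent in (2) is optimal up to an absolute constant (Proposition 2).

Section II reviews earlier work, and Section III describes the method. Section IV states the guarantees, Section V compares them with known rates, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

*Sub-model Training and Compression.* Convergence analyses for heterogeneous sub-models [2], [3] treat nonconvex losses and reach a neighborhood of a stationary point. Averaging magnitude-sparsified gradients can diverge, even for strongly convex quadratics with a common minimizer [4]. We use random masks for this reason. ADIANA [5], as analyzed by He, Huang and Yuan [6], gives the best accelerated rate we know for independent unbiased compressors. It needs no common minimizer, but assumes one compression level for all devices and rounds.

*Acceleration with a Common Minimizer.* Accelerated rates are known under strong growth [7], [8] and for minibatches under interpolation [9]. These results need an unbiased estimate of the same gradient in every iteration.

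*Incremental Methods.* One anchor per component appears in the methods of Lan and Zhou [10] and Zhou et al. [11], and we borrow this idea. They combine it with gradient tables and random sampling, and need $O(I+\sqrt{I\kappa})$ gradients per halving. For general finite sums, deterministic methods need order $I\sqrt\kappa$ [12]. We show that a common minimizer makes both the tables and the random order unnecessary. Our potential extends Nesterov's [13].

*Exact Complexity.* For one function, Taylor and Drori [14] gave an exactly optimal method, matched by the lower bound of [15]. Guille-Escuret et al. [16] showed that gradient descent is optimal when gradients are constrained only relative to the minimizer. That resembles meeting a new device in every round. Theorem 3 extends the potential of [14] and the construction of [15] to all schedules between these extremes. Theorem 2 builds on smoothed maxima [17] and on the counting of revealed coordinates used in [6].

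## III. Training with AnchorFL

### A. Outline of AnchorFL

The global loss is $F=\sum_{i=1}^I\theta_iF_i$ on $\mathbb R^J$, where $\theta_i>0$ is the data share of device $i$. Rounds are indexed by $t=0,\dots,T-1$. The *budget* of device $i$ is $q_{t,i}=\alpha_{t,i}\beta_{t,i}\in[0,1]$, the fraction of a full gradient that it uploads. Write $q_t=(q_{t,i})_i$, and note that $\|q_t\|_1\ge Ig_t$. Unmarked norms are Euclidean.

The server stores the global model $w_t$, together with an anchor $x_{t,i}$ and a scalar $v_{t,i}\ge0$ for each device. Initially $x_{0,i}=w_0$ and $v_{0,i}=0$. Devices keep nothing between rounds. A device is *active* if $q_{t,i}>0$. The anchor and scalar of an inactive device do not change.

### B. Randomized Shrinking and Compression

An active device receives a query point $y_{t,i}$. As in the analysis of [1], its local update is one gradient, $u_{t,i}=\nabla F_i(y_{t,i})$. Shrinking and sparsification are drawn at random, so that their combined mask $m_{t,i}$ retains each coordinate with probability $q_{t,i}$. Whole channels or kernels may be kept or dropped together. The rescaled upload $\tilde u_{t,i}=m_{t,i}\odot u_{t,i}/q_{t,i}$ satisfies

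$$\mathbb E\,\tilde u_{t,i}=u_{t,i},\qquad\mathbb E\|\tilde u_{t,i}\|^2\le\|u_{t,i}\|^2/q_{t,i}.\tag{3}$$

A further unbiased quantizer with relative variance $\omega$ replaces $q_{t,i}$ in (3) by $q_{t,i}/(1+\omega)$.

### C. Budget-Driven Weights

The server computes

$$r_t=\frac{q_t}{\max\{1,\|q_t\|\}},\quad s_t=\frac{q_t}{\max\{1,\|q_t\|_1\}},\quad\Gamma_t=1+2\sum_iv_{t,i}^2,\quad h_t=\frac18\sqrt{\frac{\Gamma_t}\kappa}.$$

For each active device, it sets

$$\rho_{t,i}=\max\Big\{r_{t,i},\ \min\Big\{\sqrt{s_{t,i}},\frac{h_tq_{t,i}}{v_{t,i}}\Big\}\Big\},\qquad v_{t+1,i}=v_{t,i}+h_t\rho_{t,i},\tag{4}$$

$$a_{t,i}=2\big(v_{t+1,i}^2-v_{t,i}^2\big),\qquad\tau_{t,i}=\frac{a_{t,i}}{v_{t,i}^2+a_{t,i}}.$$

The fraction in (4) is $+\infty$ when $v_{t,i}=0$.

### D. Anchored Aggregation

With sums taken over active devices, the query points are given by

$$z_t=\frac{\Gamma_tw_t+\sum_ia_{t,i}(1-\tau_{t,i})x_{t,i}}{\Gamma_t+\sum_ia_{t,i}(1-\tau_{t,i})},\qquad y_{t,i}=(1-\tau_{t,i})x_{t,i}+\tau_{t,i}z_t.\tag{5}$$

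After the uploads arrive, the server sets

$$w_{t+1}=z_t-\frac{\sum_ia_{t,i}\tilde u_{t,i}}{\nu\Gamma_{t+1}},\qquad x_{t+1,i}=y_{t,i}+\tau_{t,i}(w_{t+1}-z_t)-\frac{q_{t,i}}{2\lambda}\tilde u_{t,i}.\tag{6}$$

The computation and uplink budgets are those of [1]. The additional costs are $I$ stored vectors at the server and a device-specific downlink.

## IV. Theoretical Analysis and Optimality

We first bound the error for an arbitrary schedule, and then prove the lower bounds.

### A. Assumptions and Key Lemmas

**Assumption 1.** Each $\nabla F_i$ is $\lambda$-Lipschitz.

**Assumption 2.** Each $F_i$ is $\nu$-strongly convex.

**Assumption 3.** The $F_i$ have a common minimizer $w^*$.

**Assumption 4.** Given the past and $q_t$, the uploads of round $t$ are independent and satisfy (3).

Under Assumptions 1 and 2, Assumption 3 says exactly that the ratio bound of [1] holds for *some* finite $\varepsilon$. Indeed, that bound forces $\nabla F_i(w^*)=0$, and a common minimizer gives the bound with $\varepsilon=\kappa^2$.

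Assumption 4 identifies the sub-model gradient with the masked gradient. This is the idealization in [1, Assumption 5], applied to random channels. It is exact if the omitted weights are frozen instead of deleted. We need neither second derivatives nor the uniform law of gradient magnitudes used in [1, Appendix A].

**Definition 1 (Local and global gains of a window).** A *window* $W$ is a set of consecutive rounds. Its local gains are

$$G_i(W)=\max\Big\{\Big(\sum_{t\in W}r_{t,i}\Big)^2,\ \min_{U\subseteq W}\Big[\Big(\sum_{t\in U}\sqrt{s_{t,i}}\Big)^2+\sum_{t\in W\setminus U}q_{t,i}\Big]\Big\},$$

and its global gain is $G(W)=\sum_iG_i(W)$.

Since $q_{t,i}\ge s_{t,i}$, the bracket is at least $\sum_{t\in W}s_{t,i}$. Hence

$$G(W)\ge\max\Big\{\Big\|\sum_{t\in W}r_t\Big\|^2,\ \sum_{t\in W}\min\{1,\|q_t\|_1\}\Big\}.\tag{7}$$

**Lemma 1.** Under Assumptions 1–4, the following is a supermartingale, even if the budgets depend on the past:

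$$\Phi_t=\Gamma_t\|w_t-w^*\|^2+\frac2\nu\sum_iv_{t,i}^2\big(F_i(x_{t,i})-F_i(w^*)\big).$$

*Proof.* See Appendix A. ∎

**Lemma 2.** For every window $W=\{t_0,\dots,t_1-1\}$, we have $\Gamma_{t_1}\ge\Gamma_{t_0}\big(1+G(W)/(32\kappa)\big)$.

*Proof.* See Appendix B. ∎

### B. Convergence Analysis

**Theorem 1 (Convergence rate of AnchorFL).** Let Assumptions 1–4 hold. For every schedule and every partition of the $T$ rounds into windows $W_1,\dots,W_K$,

$$\mathbb E\|w_T-w^*\|^2\le\|w_0-w^*\|^2\prod_{k=1}^K\Big(1+\frac{G(W_k)}{32\kappa}\Big)^{-1}.\tag{8}$$

In particular, $\mathbb E\|w_T-w^*\|^2\le2e^{-X}\|w_0-w^*\|^2$ and

$$\mathbb E\big(F(w_T)-F(w^*)\big)\le2\kappa e^{-X}\big(F(w_0)-F(w^*)\big),$$

where

$$X=\max\Big\{\frac1{10\sqrt\kappa}\sum_{t<T}\min\{\sqrt I\,g_t,\sqrt{g_t}\},\ \ \frac1{33\kappa}\sum_{t<T}\min\{1,Ig_t\}\Big\}.\tag{9}$$

If the budgets depend on the past, the last two bounds hold with any deterministic lower bound on $X$.

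*Proof.* Lemma 1 gives $\mathbb E[\Gamma_T\|w_T-w^*\|^2]\le\|w_0-w^*\|^2$, so (8) follows from Lemma 2. We next show that $\Gamma_T\ge e^X/2$ on every sample path.

Use windows of one round. By (7) and $\ln(1+x)\ge32x/33$ on $[0,1/32]$, the value $\ln\Gamma_T$ is at least the second term of (9).

For the first term, let $R=\sum_tr_t$, which we may assume is nonzero. The numbers $\gamma_t=\langle R,r_t\rangle/\|R\|$ lie in $[0,1]$ and sum to $\|R\|$. Close a window as soon as its $\gamma_t$ sum to at least $\sqrt{32\kappa}$. By (7) and Lemma 2, each closed window at least doubles $\Gamma$. Every window has sum at most $\sqrt{32\kappa}+1\le6.7\sqrt\kappa$. Therefore

$$\Gamma_T\ge2^{\|R\|/(6.7\sqrt\kappa)-1}\ge\tfrac12e^{\|R\|/(10\sqrt\kappa)}.$$

Now $\|R\|\ge\sum_t\|r_t\|_1/\sqrt I$. Also, $\|q_t\|^2\le\|q_t\|_1$ gives $\|r_t\|_1\ge\min\{Ig_t,\sqrt{Ig_t}\}$. This yields the first term of (9).

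Finally, the loss bound follows from $\frac\nu2\|w-w^*\|^2\le F(w)-F(w^*)\le\frac\lambda2\|w-w^*\|^2$. ∎

Inequality (2) is the case $g_t\ge g\ge1/I$. For steady budgets, (8) gives more.

**Proposition 1.** Suppose that $q_t=q\ne0$ for all $t$, and let $0<\xi\le1/2$. The expected squared distance falls by the factor $\xi$ within

$$O\Big(\Big(\sqrt\kappa+\min\Big\{\frac{\sqrt\kappa}{\|q\|},\frac\kappa{\|q\|_1}\Big\}\Big)\log\frac1\xi\Big)\ \text{rounds.}$$

*Proof.* Let $W$ have $n$ rounds. By (7), $G(W)\ge n^2\min\{1,\|q\|^2\}$. We also have $G(W)\ge\min\{n^2/4,n\|q\|_1/2\}$. For $\|q\|_1\le1$, this follows from (7). Otherwise, one of $U$ and $W\setminus U$ has at least $n/2$ rounds, so $G_i(W)\ge q_i\min\{n^2/(4\|q\|_1),n/2\}$. Apply (8) with the least $n$ for which $G(W)\ge32\kappa$. ∎

### C. Optimality for a Given Schedule

All lower bounds concern *schemes* with the interface of Section III. The server chooses one query point for each active device and receives the masked gradient there. We take $w_0=0$.

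**Definition 2 (Zero-respecting scheme).** A coordinate is *revealed* once some upload is nonzero on it. A possibly randomized scheme is *zero-respecting* if its query points and output are supported on coordinates revealed earlier.

This class contains AnchorFL and permits element-wise aggregation. In the next theorem, the masks may have any law that is independent of the past and retains each coordinate with probability $q_{t,i}$. Write $Q(W)=\sum_{t\in W}q_t$.

**Theorem 2 (Lower bound for each schedule).** Let $I\ge2$ and $\kappa\ge64I\log_2^2(4I)$. Suppose that a schedule splits into $P$ windows with $\|Q(W_p)\|\le\sqrt\kappa/12$. Then, in a suitable dimension, there are losses satisfying Assumptions 1–3 on which every zero-respecting scheme has

$$\mathbb E\|w_T-w^*\|^2\ge\tfrac34\,8^{-P}\|w_0-w^*\|^2.$$

*Proof.* See Appendix C. ∎

To compare the two theorems, take any schedule with $\|q_t\|\le1$, so that $r_t=q_t$. The budgets in the experiments of [1], with $I=60$ and $\beta\le1/15$, meet this condition. Close a window as soon as $\|Q(W)\|\ge\sqrt\kappa/24$, and let $N$ be the number of closed windows. Every window has $\|Q(W)\|\le\sqrt\kappa/24+1\le\sqrt\kappa/12$. The best worst-case relative error thus lies between

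$$\tfrac34\,8^{-N-1}\quad\text{and}\quad(1+1/18432)^{-N}.$$

AnchorFL therefore attains the optimal exponent up to an absolute constant, even against schemes that know the schedule in advance.

### D. Exactly Optimal Aggregation

Now let $\kappa>1$, and let a single device $i_t$ upload its full gradient in round $t$. A retuned anchor rule is then exactly optimal. Start from $\sigma_0=1$, $A_{0,i}=0$ and $x_{0,i}=w_0$. With $i=i_t$, set

$$\delta_t=\frac{\sigma_t+\sqrt{\sigma_t^2+(\kappa-1)A_{t,i}}}{\kappa-1},\qquad\sigma_{t+1}=\sigma_t+\delta_t,\qquad A_{t+1,i}=\kappa\delta_t^2,\tag{10}$$

$$\begin{aligned}y_t&=w_t+\frac{A_{t,i}}{(\kappa-1)\delta_t^2}(x_{t,i}-w_t),\qquad x_{t+1,i}=y_t-\frac{\nabla F_i(y_t)}\lambda,\\ w_{t+1}&=\frac{\sigma_tw_t+\delta_t\big(y_t-\nabla F_i(y_t)/\nu\big)}{\sigma_{t+1}}.\end{aligned}\tag{11}$$

The other devices keep their weights and anchors.

**Theorem 3 (Exact minimax error).** Under Assumptions 1–3, for every order $i_0,\dots,i_{T-1}$, rule (11) satisfies

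$$\|w_T-w^*\|\le\|w_0-w^*\|/\sigma_T.$$

Conversely, let $J\ge2T+2$. For every order and every deterministic or zero-respecting scheme, there are losses satisfying Assumptions 1–3 with $\|w_T-w^*\|\ge\|w_0-w^*\|/\sigma_T>0$.

*Proof.* See Appendix D. ∎

With one device, this recovers the result of [14], [15]. If no device appears twice, $1/\sigma_T$ is the gradient descent factor $\big(\frac{\kappa-1}{\kappa+1}\big)^T$.

**Proposition 2.** Let $\kappa\ge4$ and $1/I\le g\le1$. There is a schedule with $g_t\ge g$ for all $t$ on which, in large dimension, every deterministic or zero-respecting scheme has worst-case error

$$\|w_T-w^*\|^2\ge\exp\Big(-2-12T\max\Big\{\sqrt{\frac g\kappa},\frac1\kappa\Big\}\Big)\|w_0-w^*\|^2.$$

*Proof.* Form $n=\lfloor I/\lceil Ig\rceil\rfloor\ge1/(4g)$ disjoint groups of $\lceil Ig\rceil$ devices. Activate the groups cyclically with $\alpha=\beta=1$, and give the members of each group the same loss. Appendix D allows several simultaneous queries, so the lower bound of Theorem 3 applies with groups in place of devices.

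Let $m=\min\{n,\lfloor\kappa/4\rfloor\}$, and consider at most $m$ consecutive rounds $t_0,\dots,t_1-1$. They involve distinct groups. Since (10) gives $\sum_iA_{t,i}=\sigma_t^2-1$, these rounds satisfy $\kappa\sum_t\delta_t^2\le\sigma_{t_1}^2$. By the Cauchy–Schwarz inequality, $\sigma_{t_1}-\sigma_{t_0}\le\sqrt{m/\kappa}\,\sigma_{t_1}$. As $\sqrt{m/\kappa}\le1/2$, we get $\sigma_{t_1}\le e^{2\sqrt{m/\kappa}}\sigma_{t_0}$.

Hence $\sigma_T^2\le\exp(2+4T/\sqrt{m\kappa})$. The claim follows from $m\ge\min\{1/(4g),\kappa/8\}$. ∎

## V. Performance Comparisons

Our comparison is analytical. Table I omits absolute constants and logarithmic factors, and takes $g\ge1/I$. The rows with equal budgets $q$ assume equal data shares.

**Table I. Rounds per constant-factor reduction of the error**

| Schedule | Method | Rounds |
|---|---|---|
| Arbitrary, $\varepsilon(1-g)<1$ | AnycostFL [1] | $\kappa/(1-\varepsilon(1-g))\ge\kappa/g$ |
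| Arbitrary, any $\varepsilon$ | **Theorem 1** | $\min\{\sqrt{\kappa/g},\kappa\}$ |
| One device per round, random order | [10], [11] | $I+\sqrt{I\kappa}$ |
| One device per round, any order | **Theorems 1 and 3** | $\min\{\sqrt{I\kappa},\kappa\}$ |
| Constant and equal | ADIANA [5], [6] | $1/q+\sqrt\kappa+\sqrt\kappa/(q\sqrt I)$ |
| $Iq$ randomly sampled devices | [9] | $\sqrt\kappa+\kappa/(Iq)$ |
| Constant and equal | [7], [8] | $(1+\varepsilon/(Iq))\sqrt\kappa$ |
| Constant, any profile | **Proposition 1** | $\sqrt\kappa+\min\{\sqrt\kappa/\lVert q\rVert,\kappa/\lVert q\rVert_1\}$ |

The polynomial gain occurs when budgets change. For example, let $I=\sqrt\kappa$ devices take turns in a fixed order. Taking a gradient step after each upload costs order $\kappa$ rounds. Accelerating over whole cycles, or on a single device, costs $I\sqrt\kappa=\kappa$ rounds as well. AnchorFL needs order $\kappa^{3/4}$, which is optimal by Proposition 2.

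For constant equal budgets, Proposition 1 matches the better of [6] and [9] with one algorithm. The bound of [7], [8] can be smaller when $\varepsilon<\sqrt I$. We recover that bound but do not improve it. If all devices are queried at one point, $\sum_i\theta_i\tilde u_{t,i}$ satisfies (3) for $F$ with reciprocal budget $1+\varepsilon\sum_i\theta_i^2(1/q_{t,i}-1)$. Proposition 1 then applies to this single pooled device.

## VI. Conclusion

We replaced the $\kappa/g$ guarantee of AnycostFL by $\min\{\sqrt{\kappa/g},\kappa\}$ for $g\ge1/I$, removed its restriction on the gradient ratio, and proved matching lower bounds. The improvement uses random masks and a new server rule, and it keeps the common minimizer implied by the assumptions of [1].

The lower bounds concern Assumptions 1–3 and query points chosen by the server. Their instances need not be twice differentiable or have small $\varepsilon$. The best rate for a prescribed small $\varepsilon$ under arbitrary schedules is not settled here. Neither is schedule-wise optimality outside the ranges of Theorems 2 and 3.

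## Appendix A: Proof of Lemma 1

Translate so that $w^*=0$, and put $\Delta_i=F_i-F_i(0)\ge0$. Condition on the past and on $q_t$. Drop the index $t$, and mark round $t+1$ by a superscript $+$. Inactive devices contribute equally to $\Phi$ and $\Phi^+$, so all sums run over active devices. Define

$$b_i=a_i/2,\qquad B_i=v_i^2+a_i=(v_i^+)^2+b_i,\qquad C_i=q_i(v_i^+)^2+b_i.$$

Then $\Gamma^+=\Gamma+\sum_ia_i$ and $\tau_i=a_i/B_i$.

*Weights.* We claim that

$$\sum_i\frac{a_i^2}{B_i}\le\frac\Gamma{2\kappa},\qquad\frac{a_i^2}{q_i}\le\frac{\Gamma C_i}{4\kappa}.\tag{12}$$

We have $a_i\le4h\rho_iv_i^+$ and $\sum_i\rho_i^2\le\|r\|^2+\|s\|_1\le2$. The first sum is thus at most $32h^2=\Gamma/(2\kappa)$.

If $\rho_i=r_i$, then $\rho_i\le q_i$ and $a_i^2\le16h^2q_i^2(v_i^+)^2$. Otherwise, (4) gives $b_i=2h\rho_iv_i+h^2\rho_i^2\le3h^2q_i$, so $a_i^2=4b_i^2\le12h^2q_ib_i$. In both cases $a_i^2\le16h^2q_iC_i$, which is the second claim.

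*Global model.* Convexity between $y_i$ and $x_i$, and strong convexity between $y_i$ and $0$, give

$$B_i\Delta_i(y_i)-v_i^2\Delta_i(x_i)\le\langle u_i,B_iy_i-v_i^2x_i\rangle-\frac{\nu a_i}2\|y_i\|^2=a_i\langle u_i,z\rangle-\frac{\nu a_i}2\|y_i\|^2.\tag{13}$$

Let $D=\sum_ia_iu_i$ and $M=\mathbb E\|\sum_ia_i\tilde u_i\|^2$. By (6),

$$\Gamma^+\mathbb E\|w^+\|^2=\Gamma^+\|z\|^2-\frac2\nu\langle D,z\rangle+\frac M{\nu^2\Gamma^+}.$$

By (5), $\Gamma^+z=\Gamma w+\sum_ia_iy_i$. Hence $\Gamma^+\|z\|^2\le\Gamma\|w\|^2+\sum_ia_i\|y_i\|^2$. Adding $2/\nu$ times the sum of (13) yields

$$\Gamma^+\mathbb E\|w^+\|^2+\frac2\nu\sum_iB_i\Delta_i(y_i)\le\Gamma\|w\|^2+\frac2\nu\sum_iv_i^2\Delta_i(x_i)+\frac M{\nu^2\Gamma^+}.\tag{14}$$

*Anchors.* Let $d=w^+-z$. Smoothness, (3) and $\|p+p'\|^2\le2\|p\|^2+2\|p'\|^2$ give

$$\mathbb E\Delta_i(x_i^+)\le\Delta_i(y_i)+\tau_i\langle u_i,\mathbb Ed\rangle+\lambda\tau_i^2\mathbb E\|d\|^2-\frac{q_i}{4\lambda}\|u_i\|^2.$$

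The same calculation at the point $y_i+\tau_id-u_i/(2\lambda)$, where $\Delta_i\ge0$, gives

$$0\le\Delta_i(y_i)+\tau_i\langle u_i,\mathbb Ed\rangle+\lambda\tau_i^2\mathbb E\|d\|^2-\frac1{4\lambda}\|u_i\|^2.$$

Weight these two inequalities by $(v_i^+)^2$ and $b_i$, and sum over $i$. We have $\mathbb Ed=-D/(\nu\Gamma^+)$ and $\mathbb E\|d\|^2=M/(\nu\Gamma^+)^2$. With the first part of (12), we obtain

$$\frac2\nu\sum_i(v_i^+)^2\mathbb E\Delta_i(x_i^+)\le\frac2\nu\sum_iB_i\Delta_i(y_i)+\frac{M-2\|D\|^2}{\nu^2\Gamma^+}-\sum_i\frac{C_i\|u_i\|^2}{2\kappa\nu^2}.\tag{15}$$

Adding (14) and (15) gives

$$\mathbb E\Phi^+-\Phi\le\frac{2(M-\|D\|^2)}{\nu^2\Gamma^+}-\sum_i\frac{C_i\|u_i\|^2}{2\kappa\nu^2}.$$

By independence and (3), $M-\|D\|^2\le\sum_ia_i^2\|u_i\|^2/q_i$. The second part of (12) now shows that the right side is nonpositive. ∎

## Appendix B: Proof of Lemma 2

Since $\Gamma_t$ is nondecreasing, $h_t\ge h:=h_{t_0}$ on $W$. Fix a device and omit its index. The value $v_t$ is at least the sum of any collection of its earlier increments. So for every $U\subseteq W$,

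$$\sum_{t\in U}(v_{t+1}^2-v_t^2)\ge\Big(\sum_{t\in U}(v_{t+1}-v_t)\Big)^2.\tag{16}$$

Taking $U=W$ gives $v_{t_1}^2-v_{t_0}^2\ge h^2(\sum_{t\in W}r_t)^2$.

Next, let $U$ consist of the rounds with $v_t\sqrt{s_t}\le h_tq_t$. On $U$, we have $v_{t+1}-v_t\ge h\sqrt{s_t}$. Off $U$, we have $v_{t+1}^2-v_t^2\ge2v_th_t\rho_t\ge2h_t^2q_t$. Together with (16), this gives

$$v_{t_1}^2-v_{t_0}^2\ge h^2\Big[\Big(\sum_{t\in U}\sqrt{s_t}\Big)^2+\sum_{t\in W\setminus U}q_t\Big].$$

Thus $v_{t_1,i}^2-v_{t_0,i}^2\ge h^2G_i(W)$ for every $i$. Summing yields $\Gamma_{t_1}-\Gamma_{t_0}\ge2h^2G(W)=\Gamma_{t_0}G(W)/(32\kappa)$. ∎

## Appendix C: Proof of Theorem 2

*Instance.* Let $m_{p,i}=\lceil\frac32Q_i(W_p)+\log_2(2I)\rceil$. The hypotheses give

$$\sum_im_{p,i}^2\le\Big(\tfrac32\|Q(W_p)\|+\sqrt I\log_2(4I)\Big)^2\le\frac\kappa{16}.$$

For $1\le p\le P$, block $E_p$ consists of the coordinates $(p,i,k)$ with $1\le i\le I$ and $1\le k\le m_{p,i}$. A last block $E_{P+1}$ has one coordinate. Put $Y_p=4^{-p}$ and $b_{p,i}=\sqrt{\kappa Y_p/m_{p,i}}$. Define

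$$w^*_{(p,i,k)}=(2m_{p,i}+1-k)\,b_{p,i}/\kappa,$$

and give the last coordinate the value $\sqrt{Y_{P+1}}/2$. Write $w^*_p$, $w^*_{<p}$ and $w^*_{\ge p}$ for the restrictions of $w^*$ to the indicated blocks, and let $R_p=\|w^*_{\ge p}\|$. For $p\le P$, we have $\|w_p^*\|^2\le4Y_p\sum_im_{p,i}^2/\kappa\le Y_p/4$. It follows that

$$R_p^2\le\frac{Y_p}3,\qquad Y_p+\frac{b_{p,i}^2}\kappa\le b_{p,i}w^*_{(p,i,k)}\le2Y_p.\tag{17}$$

Let $x^-=\max\{-x,0\}$ coordinate-wise. For device $i$, let $f_i$ be the maximum of $\ell_*(x)=\frac12\|x-w^*\|^2$ and all the pieces

$$\ell_{p,k}(x)=L_p(x)-\tfrac12R_p^2+b_{p,i}\big(w^*_{(p,i,k)}-x_{(p,i,k)}\big),$$

where $L_p(x)=\frac12\|x-w^*_{<p}\|^2+\langle w_p^*,x^-\rangle$. Every piece is $1$-strongly convex and vanishes at $w^*$. Since $f_i\ge\ell_*$, the minimizer of $f_i$ is $w^*$. Set

$$F_i(w)=\frac\lambda{\kappa-1}\min_x\Big\{f_i(x)+\frac{\kappa-1}2\|w-x\|^2\Big\}.\tag{18}$$

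The minimum is a Moreau envelope, which is $(\kappa-1)$-smooth and $\frac{\kappa-1}\kappa$-strongly convex. Hence Assumptions 1–3 hold. Moreover, $\nabla F_i(w)=\lambda(w-x)$, where $x$ attains the minimum.

*Support of the gradient.* Fix $k\le m_{p,i}$. Let $w$ be supported on $E_1\cup\dots\cup E_p$, with $w_{(p,i,k')}=0$ for all $k'\ge k$. We claim that $\nabla F_i(w)$ is supported on

$$\Sigma=\operatorname{supp}(w)\cup E_1\cup\dots\cup E_{p-1}\cup\{(p,i,k'):k'\le k\}.$$

Retain only the pieces up to $\ell_{p,k}$ in lexicographic order, omitting $\ell_*$. Let $x$ solve (18) for this truncated maximum, and write $b=b_{p,i}$.

Zeroing a coordinate outside $\Sigma$ increases neither a retained piece nor the proximal term. So $x$ is supported on $\Sigma$. Each retained piece plus the proximal term is strictly increasing in $x_{(p,i,k)}$ beyond $b/\kappa$. So $x_{(p,i,k)}\le b/\kappa$.

It suffices to show that no omitted piece exceeds $\ell_{p,k}$ at $x$, since $x$ then solves (18) itself. For $k'>k$,

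$$\ell_{p,k}(x)-\ell_{p,k'}(x)=b\big((k'-k)b/\kappa-x_{(p,i,k)}\big)\ge0.$$

The point $x$ vanishes on all later blocks, and $-\langle w_p^*,x\rangle\le\langle w_p^*,x^-\rangle$. Expanding the squares and using (17), we see that $\ell_*(x)$ and all pieces of later blocks are at most $L_p(x)+\frac12R_p^2+\frac12Y_p$. Also by (17), $\ell_{p,k}(x)\ge L_p(x)-\frac12R_p^2+Y_p$. The latter is larger because $R_p^2\le Y_p/3$. This proves the claim.

*Revealed coordinates.* Suppose that only coordinates of blocks before $E_p$ are revealed when $W_p$ starts. During $W_p$, let $k_i$ be the largest $k$ for which $(p,i,k)$ is revealed, or $0$ if there is none. Stop the process if some $k_i$ reaches $m_{p,i}$.

Until then, the claim applies with $k=k_i+1$. No block after $E_p$ is revealed, and only device $i$ can increase $k_i$. In round $t$ it does so by at most one, with conditional probability at most $q_{t,i}$. The stopped counters therefore satisfy

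$$\mathbb E\,2^{k_i}\le\prod_{t\in W_p}(1+q_{t,i})\le2^{3Q_i(W_p)/2}.$$

By Markov's inequality and a union bound, the process is stopped with probability at most $1/2$.

Applying this to each window in turn, the last coordinate stays unrevealed with probability at least $2^{-P}$. On that event the squared error is at least $4^{-P-2}$. Since $\|w^*\|^2\le1/12$ by (17), the theorem follows. ∎

## Appendix D: Proof of Theorem 3

In round $t$, abbreviate $i=i_t$, $\sigma=\sigma_t$, $\delta=\delta_t$, $A=A_{t,i}$ and $A^+=\kappa\delta^2$. By (10),

$$(\kappa-1)\delta^2-A=2\sigma\delta,\qquad a:=A^+-A=2\sigma\delta+\delta^2=\sigma_{t+1}^2-\sigma^2.\tag{19}$$

*Upper bound.* Translate so that $w^*=0$. The function $\varphi=F_i-F_i(0)-\frac\nu2\|\cdot\|^2$ is convex and $(\lambda-\nu)$-smooth. By [13, Theorem 2.1.5],

$$\varphi(y')\ge\varphi(y)+\langle\nabla\varphi(y),y'-y\rangle+\frac{\|\nabla\varphi(y')-\nabla\varphi(y)\|^2}{2(\lambda-\nu)}.$$

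Define $x(y)=y-\nabla F_i(y)/\lambda$, $c(y)=y-\nabla F_i(y)/\nu$, and

$$\psi_i(y)=\frac{1-1/\kappa}\nu\Big(\varphi(y)-\frac{\|\nabla\varphi(y)\|^2}{2(\lambda-\nu)}\Big).$$

We have $\nabla\varphi(y)=-\nu c(y)$ and $y-\nabla\varphi(y)/(\lambda-\nu)=x(y)/(1-1/\kappa)$. The inequality above therefore becomes

$$\psi_i(y)-\psi_i(y')\le-\langle c(y),x(y)-x(y')\rangle.\tag{20}$$

Here $\psi_i(0)=0$, and taking $y=0$ shows that $\psi_i\ge0$.

Let $\bar y_i$ be the previous query point of device $i$, so that $x_{t,i}=x(\bar y_i)$. If there is none, then $A=0$ and its term is absent. Apply (20) at $y=y_t$, with weight $A$ for $y'=\bar y_i$ and weight $a$ for $y'=0$. With $c=c(y_t)$, this gives

$$A^+\psi_i(y_t)-A\psi_i(\bar y_i)\le-\langle c,A^+x_{t+1,i}-Ax_{t,i}\rangle.$$

Since $A^+x_{t+1,i}=(\kappa-1)\delta^2y_t+\delta^2c$, equations (11) and (19) give $A^+x_{t+1,i}-Ax_{t,i}=2\sigma\delta w_t+\delta^2c$. The right side thus equals

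$$\sigma^2\|w_t\|^2-\|\sigma w_t+\delta c\|^2=\sigma_t^2\|w_t\|^2-\sigma_{t+1}^2\|w_{t+1}\|^2.$$

Sum over $t$. For each device, the left sides telescope to a nonnegative number. Hence $\sigma_T\|w_T\|\le\|w_0\|$.

*Parameters of the hard instance.* Let $n(t)$ be the next round after $t$ that uses device $i_t$, or $T$ if there is none. Start from $\omega_T=R_T=1$ and $H_T=0$. For $t=T-1,\dots,0$, define $\zeta_t>0$ by

$$\zeta_t^2\,\sigma\,(\delta-\sigma_{t+1}/\kappa)=R_{t+1}^2+H_{n(t)}.\tag{21}$$

The bracket is positive because $(\kappa-1)\delta\ge2\sigma$. Then set

$$\omega_t=\delta\zeta_t,\qquad b_t=\sigma_{t+1}\zeta_t,\qquad R_t^2=R_{t+1}^2+\omega_t^2,\qquad H_t=b_t\omega_t-R_t^2.$$

Equation (21) gives

$$H_t-H_{n(t)}=b_t(b_t-\omega_t)/\kappa>0.\tag{22}$$

In particular, $H_t\ge0$ throughout the recursion.

Let $\Psi_t=\sigma_t^2R_t^2+\sum_jA_{t,j}H_{n_j(t)}$, where $n_j(t)$ is the first round at or after $t$ that uses device $j$, or $T$ if there is none. By (19), (21) and (22),

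$$\begin{aligned}\Psi_t-\Psi_{t+1}&=\sigma^2\omega_t^2+Ab_t(b_t-\omega_t)/\kappa-a\big(R_{t+1}^2+H_{n(t)}\big)\\&=\sigma\zeta_t^2\big(\sigma\delta^2+\delta^2(\sigma+\delta)-a\delta\big)=0.\end{aligned}$$

Thus $R_0^2=\Psi_0=\Psi_T=\sigma_T^2$.

*The losses.* For orthonormal vectors $e_0,\dots,e_T$, put

$$w^*=c_T=\sum_{s\le T}\omega_se_s,\qquad c_t=\sum_{s<t}\omega_se_s+b_te_t\quad(t<T).$$

Then $\|w^*\|=\sigma_T$ and $H_t=\langle w^*,c_t-w^*\rangle$. Let $\mathcal C_i$ be the convex hull of $c_T$ and the points $c_t$ with $i_t=i$. With $p(w)=\kappa w^*-(\kappa-1)w$, define

$$F_i(w)=\frac\nu2\|w\|^2+\frac\nu{\kappa-1}\max_{c\in\mathcal C_i}\Big\{\langle c,p(w)\rangle-\frac12\|c\|^2\Big\}.$$

The maximum is convex in $w$, and $\nabla F_i(w)=\nu\big(w-\Pi_i(p(w))\big)$, where $\Pi_i$ is the projection onto $\mathcal C_i$. Projections are nonexpansive, and $p(w^*)=w^*\in\mathcal C_i$. Hence Assumptions 1–3 hold.

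*One direction per round.* Let $i=i_t$, and let $y$ be orthogonal to $e_t,\dots,e_T$. Take any convex combination $c=\sum_s\pi_sc_s$ of the generators of $\mathcal C_i$. Form $c'$ by moving the weight of all indices $s>t$ to $t$, and let $\mu=\sum_{s\ge t}\pi_s\le1$.

The difference $c-c'$ lies in the span of $e_t,\dots,e_T$. The component of $c'$ in that span is $\mu b_te_t$. Therefore

$$\tfrac12\big(\|c-p(y)\|^2-\|c'-p(y)\|^2\big)\ge\langle c'-p(y),c-c'\rangle=\sum_{s>t}\pi_s\big[\kappa(H_t-H_s)-\mu b_t(b_t-\omega_t)\big].$$

By (22), $H$ decreases along the rounds of device $i$, and each bracket is nonnegative. So $\Pi_i(p(y))$ is the projection of $p(y)$ onto the hull of $\{c_s:s\le t,\ i_s=i\}$. This hull lies in the span of $e_0,\dots,e_t$. Consequently $\nabla F_i(y)$ is a linear combination of $y,e_0,\dots,e_t$, and it does not depend on the later basis vectors.

*Lower bound.* For a zero-respecting scheme, take the standard basis. By induction, the queries of round $t$ are orthogonal to $e_t,\dots,e_T$, and the output is orthogonal to $e_T$.

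For a deterministic scheme, choose $e_t$ after seeing the queries of round $t$. Take it orthogonal to all queries so far and to $e_0,\dots,e_{t-1}$. Choose $e_T$ in the same way, and also orthogonal to the output. By the previous step, all answers agree with the final losses. Dimension $2T+2$ suffices for one query per round, and a larger dimension accommodates simultaneous queries.

In both cases, $\|w_T-w^*\|\ge\omega_T=1=\|w_0-w^*\|/\sigma_T$. ∎
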